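# Real order total variation with Huber regularization: every error landscape can be approximated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Lu learn the weight $\alpha$, the order $r$ and the exponent $p$ of the Riemann–Liouville total variation by a bilevel scheme with a quadratic Huber term. We show how little can be said in general about the training error. Let the dimension be at least two, let $r$ range over a compact interval of positive orders between two consecutive integers, and let $p$ range over a compact subinterval of $[1,\infty)$. For every clean image, the error minimized over $\alpha\in[0,T]$ can be made uniformly close to any nonnegative continuous function of $(r,p)$, provided $T$ is large. For arbitrary $T$ this holds up to a constant factor. For fixed $p$ and arbitrary $T$ we identify the closure of the set of error curves.

The noise is built for the purpose, and it has to be large. For $p>1$ and orders away from the upper integer, the maximal number of oscillations of a fixed small height caused by data of norm $M$ lies between $c\sqrt{\log M}$ and $C\log M$. Finally, when the order of the Huber term jumps with $\lfloor r\rfloor$, as in the scheme of Liu and Lu, optimal parameters need not exist.

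## 1. Introduction

In [12, 13] Liu and Lu studied a total variation of real order on $Q=(0,1)^N$. Write $r=k+s$, with $k\ge0$ an integer and $s\in[0,1]$. On $H^{k+1}_0(Q)$, integration by parts brings their seminorm to the form
$$
TV^r_{\ell^p}(u)=\int_Q|\nabla^ru|_p\,dx,\qquad (\nabla^ru)_{i_0\dots i_k}:=c_s\,\mathbb I^{1-s}_{i_0}\partial_{i_0}\cdots\partial_{i_k}u. \tag{1.1}
$$
Here $c_s=(1-1/N)s+1/N$, and $\mathbb I^t_i$ is the left Riemann–Liouville integral of order $t$ in the variable $x_i$. Given a clean image $u_c\in L^2(Q)$ and a corrupted image $u_\eta\in L^2(Q)$, the parameters are learned as follows.

**Level 1.** Minimize $\|u_{\alpha,r,p}-u_c\|$ over the training ground $[0,T]\times I\times P$.

**Level 2.** $u_{\alpha,r,p}:=\arg\min\{\|u-u_\eta\|^2+\alpha TV^r_{\ell^p}(u)+\kappa\|D^mu\|^2:\ u\in H^m_0(Q)\}$.

Our standing conventions are these:

- $\|\cdot\|$ is the $L^2(Q)$ norm, and $D^m$ is the classical derivative of order $m$.
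- $I=[a,b]\subset[k,k+1]$ with $0<a<b$, and $P\subset[1,\infty)$ is a compact interval, possibly a point.
- $\kappa>0$ and the integer $m\ge k+1$ are fixed. The last term of Level 2 is called the Huber regularization in [13]. We take it to be quadratic, as in its source [7, Example 2.8].

The scheme of [13] uses $m=\lfloor r\rfloor+1$. Its regularizer $\operatorname{RVL}$ also has an auxiliary order $r_2$, and reduces to $\alpha TV^r_{\ell^p}$ when $r_2=1$. We study the *error landscape*
$$
\mathcal E(r,p):=\inf_{0\le\alpha\le T}\|u_{\alpha,r,p}-u_c\|.
$$

The main theorem of [13] asserts that optimal parameters exist. The numerical section of that paper finds a non-convex error, raises the possibility of several minimizers, and leaves open the design of a global method. The same algorithmic question appears in [6]. For $r=1$ and no Huber term, Liu and Schönlieb [14] give an example that is not quasi-convex in $\alpha$, and a finite approximation in $(\alpha,p)$. Learning the order of a fractional Laplacian is studied in [2, 5].

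One might hope to improve existence to some structural statement, such as a bound on the number or depth of local minima. Our main result rules this out.

**Theorem 1.1** (see Theorem 3.5)**.** *Let $N\ge2$, let $\phi:I\times P\to[0,\infty)$ be continuous, and let $\varepsilon>0$. There is $T_0>0$ such that, for all $T>0$, $0<\delta\le T/T_0$ and $u_c\in L^2(Q)$, some $u_\eta\in C_c^\infty(Q)$ gives*
$$
|\mathcal E(r,p)-\delta\phi(r,p)|\le\delta\varepsilon\qquad\text{for all }(r,p)\in I\times P.
$$
*In particular, $\delta=1$ is allowed when $T\ge T_0$.*

In fact we prescribe the reconstructions themselves. For large $T$, a single corrupted image can be denoised, up to $\varepsilon$, into any continuous family of pictures indexed by $(r,p)$. There can also be arbitrarily many globally optimal orders (Corollary 3.7).

For fixed $p$ there is an exact answer for every $T$. Let $Gu_\eta$ be the reconstruction for $\alpha=0$. The optimality condition of Level 2 places $Gu_\eta-u_{\alpha,r,p}$ in $\alpha W_{r,p}$, where $W_{r,p}$ is a compact convex set independent of the data (see (2.4)). Up to closure, this is the only restriction on error curves.

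**Theorem 1.2.** *Let $N\ge1$, $p\in[1,\infty)$, $T>0$ and $u_c\in L^2(Q)$. Let $\mathcal F$ be the set of $\phi\in C(I)$ for which some $y\in L^2(Q)$ satisfies*
$$
\operatorname{dist}(y,TW_{r,p})\le\phi(r)\le\|y\|\qquad\text{for all }r\in I. \tag{1.2}
$$
*Every curve $\mathcal E(\cdot,p)$ satisfies (1.2) with $y=Gu_\eta-u_c$. Conversely, every $\phi\in\mathcal F$ is a uniform limit of such curves. The set $\mathcal F$ contains every continuous $\phi$ with $0\le\phi\le T\|G1\|/(4N)$.*

Our corrupted images have a very large $L^2$ norm, and this cannot be avoided. Fix $T$, $p$ and $u_c$. Let $n_\varepsilon(M)$ be the supremum of those $n$ for which some $u_\eta$ with $\|u_\eta\|\le M$ and some orders $r_0<\dots<r_n$ in $I$ satisfy $|\mathcal E(r_j,p)-\mathcal E(r_{j-1},p)|>\varepsilon$ for all $j$.

**Theorem 1.3** (see Propositions 4.1 and 4.2)**.** *Let $N\ge1$, $b<k+1$ and $1<p<\infty$. For every sufficiently small $\varepsilon>0$ there are $c,C>0$ such that, for all large $M$,*
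$$
c\sqrt{\log M}\le n_\varepsilon(M)\le C\log M.
$$

For $b<k+1$ and $P\subset(1,\infty)$, the proof of the upper bound also finds $\varepsilon$-optimal parameters $(\alpha,r,p)$ with $C_\varepsilon\log(2+\|u_\eta\|)$ solves of Level 2. Theorems 1.1–1.3 remain true for $\operatorname{RVL}$ with $r_2\in[1,2)$, provided its second weight is bounded below by a positive number (Section 2.2).

For fixed $m$, our Level 1 problem has a solution by Lemma 2.1. This fails when $m$ jumps with the order, so [13, Theorem 1.1] needs a correction.

**Theorem 1.4** (see Section 4.2)**.** *Let $N\ge1$, $\kappa>0$, and let $T\ge2$ be an integer. Consider the scheme of [13] on its full training ground, with the quadratic Huber term of order $\lfloor r\rfloor+1$. There are $u_\eta\in C_c^\infty(Q)$ and $u_c\in H^2_0(Q)$ for which the infimum in Level 1 is not attained.*

Bolte, Le, Pauwels and Vaiter [3] realize every proper lower semicontinuous function with closed domain as the value function of a smooth bilevel problem. They design the objectives for that purpose, whereas here the model and the clean image are given and only $u_\eta$ is chosen. Results of the same spirit are known for GMRES convergence curves [10] and for generalization curves in regression [4].

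The construction has two steps.

*Step 1.* We find one small function whose gradients of all orders in $I$ are large and have prescribed directions outside small sets. This is related to Alberti's Lusin theorem [1] and its version for a fixed nonlocal gradient [8]. Our statement is only approximate, but it treats all orders at once.

*Step 2.* Adding this function makes the regularizer nearly linear, with a slope that we can choose at each order. Linearization by a fast oscillation is the idea of dither in control theory [16].

Section 2 contains the preliminaries. Theorems 1.1 and 1.2 are proved in Section 3, and Theorems 1.3 and 1.4 in Section 4.

## 2. Notations and preliminary results

Let $\mathbb M=\mathbb R^{N^{k+1}}$, with Euclidean norm $|\cdot|$. We equip $H=H^m_0(Q)$ with the Hilbert norm $\|u\|_H^2=\|u\|^2+\kappa\|D^mu\|^2$. Define $G:L^2(Q)\to H$ by $\langle Gg,\psi\rangle_H=\langle g,\psi\rangle$ for all $\psi\in H$. This operator is compact and injective. With $\mathcal L=1+\kappa(-\Delta)^m$, we have $G\mathcal L\psi=\psi$ for $\psi\in C_c^\infty(Q)$.

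Convergence in measure is metrized by
$$
d(X,Y):=\int_Q\min\{1,|X-Y|\}\,dx.
$$

### 2.1. The real order gradient

For $t>0$, the operator $\mathbb I^t$ is convolution on $(0,1)$ with $x_+^{t-1}/\Gamma(t)$, and $\mathbb I^0$ is the identity. These operators and their adjoints form strongly continuous semigroups on $L^2(0,1)$ [15, Theorem 2.6]. Hence the maps $\nabla^r:H\to L^2(Q;\mathbb M)$ are uniformly bounded and strongly continuous in $r\in[k,k+1]$. Moreover, $\nabla^{r_n}u_n\rightharpoonup\nabla^ru$ whenever $r_n\to r$ and $u_n\rightharpoonup u$ in $H$. The semigroup law and Fubini's theorem give
$$
u=c_s^{-1}\,\mathbb I_1^r(\nabla^ru)_{1\dots1},\qquad
\|\mathbb I^t_ig\|_{L^1}\le\frac1{\Gamma(1+t)}\int_Q(1-x_i)^t|g|\,dx. \tag{2.1}
$$

On $C_c^\infty(Q)$, the operator $\nabla^r$ is the Fourier multiplier
$$
\mu_r(\omega)_{i_0\dots i_k}=c_s(\mathrm i\omega_{i_0})^s(\mathrm i\omega_{i_1})\cdots(\mathrm i\omega_{i_k}), \tag{2.2}
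$$
with the principal branch of the power [15, §7.1]. For $\xi\in(0,\infty)^N$ set $\sigma_r(\xi)_{i_0\dots i_k}=c_s\xi_{i_0}^s\xi_{i_1}\cdots\xi_{i_k}$, and let $E_r\subset\mathbb M$ be the span of these tensors.

Distinct monomials with real exponents are linearly independent. So $E_r$ consists of the tensors whose entries agree whenever the corresponding monomials agree. We call a tensor *regular* if none of its entries is zero. Three facts follow.

1. For $u\in H$ we have $\nabla^ru\in E_r$ a.e., by (2.2) and density.
2. Regular tensors are dense in $E_r$.
3. $E_\rho\subset E_r$ for all $r\in I$ near $\rho$, since monomials that are distinct at $\rho$ remain distinct nearby.

The gradient of $|\cdot|_p$ at a regular tensor $Z$ is
$$
J_p(Z)_\iota=\operatorname{sgn}(Z_\iota)\,|Z_\iota|^{p-1}/|Z|_p^{p-1}.
$$
It is odd, $0$-homogeneous and jointly continuous in $(p,Z)$, and it has norm one in the dual norm $|\cdot|_{p^*}$. For $p>1$ this holds at every $Z\ne0$.

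Define $K_r\zeta\in H$ by $2\langle K_r\zeta,\psi\rangle_H=\int_Q\zeta\cdot\nabla^r\psi\,dx$ for all $\psi\in H$. Then
$$
\langle K_r\zeta,g\rangle=\frac12\int_Q\zeta\cdot\nabla^rGg\,dx\qquad\text{for }g\in L^2(Q). \tag{2.3}
$$
Since $G$ is compact, $r\mapsto\nabla^rG$ is a norm continuous family of compact operators. By (2.3), so is $K_r:L^2(Q;\mathbb M)\to L^2(Q)$. Therefore
$$
W_{r,p}:=\{K_r\zeta:\ |\zeta|_{p^*}\le1\text{ a.e.}\} \tag{2.4}
$$
is convex, symmetric and compact in $L^2(Q)$, and is Hausdorff continuous in $r$. These sets are uniformly bounded in $H$. The support function of $W_{r,p}$ is $g\mapsto\frac12TV^r_{\ell^p}(Gg)$.

### 2.2. The Level 2 problem

To include $\operatorname{RVL}$, we replace $\alpha TV^r_{\ell^p}(u)$ in Level 2 by
$$
F(u)=\inf_v\Big\{\alpha\int_Q|\nabla^ru-v|_p\,dx+S(v)\Big\}. \tag{2.5}
$$
Here $S:L^2(Q;\mathbb M)\to[0,\infty]$ is convex, $S(0)=0$, and $S(v)\ge\beta\|v\|^2$ for a fixed $\beta>0$. All estimates and constructions for (2.5) below are uniform in $S$.

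The indicator function of $\{0\}$ gives $F=\alpha TV^r_{\ell^p}$. For $r_2=1+s'\in(1,2)$ and second weight $\alpha_1$, the regularizer $\operatorname{RVL}$ corresponds to
$$
S(v)=\alpha_1TV^{s'}_{\ell^{p_1}}(v)+\alpha_1\kappa\|Dv\|^2/s'\qquad\text{on }H^1_0(Q;\mathbb M).
$$
By Poincaré's inequality this is allowed whenever $\alpha_1\kappa\ge\beta$.

**Lemma 2.1.** *The following assertions hold.*

1. *Level 2 has a unique solution $u$. It satisfies $Gu_\eta-u\in\alpha W_{r,p}$ and*
$$
2\langle Gu_\eta-u,\psi\rangle_H\le\alpha TV^r_{\ell^p}(\psi)\qquad\text{for all }\psi\in H. \tag{2.6}
$$
2. *There is a constant $B$, independent of the data and of $(\alpha,r,p)\in[0,T]\times I\times P$, such that $TW_{r,p}\subset\mathcal B:=\{\|w\|_H\le B\}$ and the infimum in (2.5) can be restricted to $\|v\|\le B$.*
3. *For $F=\alpha TV^r_{\ell^p}$, the map $(\alpha,r,p)\mapsto u_{\alpha,r,p}$ is continuous into $L^2(Q)$.*

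*Proof.* Up to a constant, the Level 2 functional is $\|u-Gu_\eta\|_H^2+F(u)$. The functional $F$ is convex, and $|F(u+\psi)-F(u)|\le\alpha TV^r_{\ell^p}(\psi)$. This gives existence and uniqueness. Comparing $u$ with $u+t\psi$ as $t\downarrow0$ gives (2.6). With $\psi=Gg$, this is the support function inequality for $\alpha W_{r,p}$.

If $v$ does at least as well as $0$ in (2.5), then $\beta\|v\|^2\le\alpha\int_Q|v|_p\le CT\|v\|$. This proves Assertion 2.

Along a convergent sequence of parameters the minimizers are bounded in $H$. By Section 2.1, the functionals converge pointwise and satisfy the liminf inequality for weak convergence in $H$. Hence the minimizers converge to the minimizer of the limit problem, weakly in $H$ and strongly in $L^2(Q)$. ∎

We shall also use the following stability estimate. Let $\Psi_1,\Psi_2$ be convex on $\mathcal B$, and let $w_i$ minimize $\|w\|_H^2+\Psi_i(w)$ there. Adding the two strong convexity inequalities shows that
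$$
|\Psi_1-\Psi_2-\text{const}|\le\gamma\ \text{ on }\mathcal B\quad\Longrightarrow\quad\|w_1-w_2\|_H^2\le\gamma. \tag{2.7}
$$

## 3. Prescribing the reconstructions

### 3.1. A Lusin type approximation for all orders

We first treat orders close to a given one.

**Lemma 3.1.** *Let $\rho\in I$, $Z\in L^2(Q;E_\rho)$ and $\varepsilon>0$. There are functions $V^\lambda\in C_c^\infty(Q)$, $\lambda\ge1$, and constants $h,C,\lambda_0>0$ such that:*

1. *$\|D^jV^\lambda\|_\infty\le C\lambda^j$ for $0\le j\le2m$, and $\|\nabla^rV^\lambda\|_\infty\le C\lambda^r$ for all $r\in I$;*
2. *$d(\lambda^{-r}\nabla^rV^\lambda,Z)\le\varepsilon$ whenever $r\in I$, $|r-\rho|\le h$ and $\lambda\ge\lambda_0$.*

*Proof.* Choose finitely many $\xi_l\in(0,\infty)^N$ such that the tensors $\sigma_\rho(\xi_l)$ form a basis of $E_\rho$. Choose $z_l\in C_c^\infty(Q)$ with $d(\sum_lz_l\sigma_\rho(\xi_l),Z)\le\varepsilon/3$.

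Let $q(t)=\sum_{0<|\nu|\le n}q_\nu e^{\mathrm i\nu t}$ be $1$ minus the Fejér kernel of degree $n$. Then $q\to1$ a.e. as $n\to\infty$. If $\lambda(\xi_l)_1\ge2\pi$, the mean over $Q$ of a nonnegative $2\pi$-periodic function of $\lambda\xi_l\cdot x$ is at most twice its mean over a period. We can therefore fix $n$ so that, for all large $\lambda$,
$$
d\Big(\sum_lz_l\,\sigma_\rho(\xi_l)\,q(\lambda\xi_l\cdot x),\,Z\Big)\le\frac{2\varepsilon}3. \tag{3.1}
$$
Define the real-valued function
$$
V^\lambda(x)=\sum_{l,\nu}z_l(x)\,q_\nu(\mathrm i\nu)^{-\rho}e^{\mathrm i\nu\lambda\xi_l\cdot x}.
$$

The multiplier $\mu_r$ is homogeneous of degree $r$, and $\mu_r(\nu\xi_l)=(\mathrm i\nu)^r\sigma_r(\xi_l)$. It is smooth near $\nu\xi_l$ and bounded by $C(1+|\omega|)^{k+1}$, uniformly in $r$. Hence
$$
|\mu_r(\nu\xi_l+\omega/\lambda)-\mu_r(\nu\xi_l)|\le C\lambda^{-1}(1+|\omega|)^{k+2}.
$$
Integrating against the rapidly decreasing function $|\hat z_l(\omega)|$, we obtain
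$$
\lambda^{-r}\nabla^rV^\lambda=\sum_{l,\nu}z_l\,\sigma_r(\xi_l)\,q_\nu(\mathrm i\nu)^{r-\rho}e^{\mathrm i\nu\lambda\xi_l\cdot x}+O(\lambda^{-1}),
$$
uniformly in $x\in Q$ and $r\in I$. The sum is bounded and Lipschitz in $r$, uniformly in $x$ and $\lambda$. At $r=\rho$ it is the field in (3.1). Both assertions follow. ∎

We now superpose such functions so that each frequency dominates on its own range of orders.

**Proposition 3.2.** *Let $r\mapsto Z_r$ be continuous from $I$ to $L^2(Q;\mathbb M)$, with $Z_r\in E_r$ a.e., and let $\varepsilon>0$. There are $U\in C_c^\infty(Q)$ and numbers $c(r)\ge1/\varepsilon$ such that*
$$
\|U\|_\infty\le\varepsilon,\qquad d\big(\nabla^rU/c(r),Z_r\big)\le\varepsilon\quad\text{for all }r\in I.
$$

*Proof.* By Lemma 3.1, continuity and the Lebesgue number lemma, there are a uniform mesh $a=r_0<\dots<r_n=b$ of step $h<a$ and families $V_j^\lambda$ such that
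$$
d(\lambda^{-r}\nabla^rV_j^\lambda,Z_r)\le\varepsilon/3\qquad\text{for }r\in I,\ |r-r_j|\le h,\text{ and large }\lambda.
$$
For large $L$ set
$$
\lambda_j=e^{Lr_j},\qquad U=\sum_je^{-Lr_j^2/2}\,V_j^{\lambda_j}.
$$
Then $\|U\|_\infty\le Ce^{-La^2/2}$. Completing the square gives
$$
\nabla^rU=e^{Lr^2/2}\sum_je^{-L(r-r_j)^2/2}X_j,\qquad X_j:=\lambda_j^{-r}\nabla^rV_j^{\lambda_j}, \tag{3.2}
$$
where the $X_j$ are bounded independently of $L$ and $r$. Put
$$
c(r)=e^{Lr^2/2}\sum_je^{-L(r-r_j)^2/2}\ge e^{L(a^2-h^2)/2}.
$$
Then $\nabla^rU/c(r)$ is a convex combination of the $X_j$. If $r\in[r_j,r_{j+1}]$, the indices other than $j$ and $j+1$ have total weight at most $ne^{-3Lh^2/8}$. Thus
$$
d(\nabla^rU/c(r),Z_r)\le2\varepsilon/3+Ce^{-3Lh^2/8},
$$
and it suffices to take $L$ large. ∎

### 3.2. Linearization of the Level 2 problem

**Lemma 3.3.** *Let $\mathcal Z$ be a finite set of regular tensors, $u_0\in H$ and $T,\gamma>0$. For all sufficiently small $\varepsilon>0$ the following holds. Suppose that $Gu_\eta=u_0+U$, $r\in I$, $c\ge1/\varepsilon$, and $d(\nabla^rU/c,Z)\le\varepsilon$ for a measurable $Z:Q\to\mathcal Z$. Then*
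$$
\|u_{\alpha,r,p}-u_0-U+\alpha K_rJ_p(Z)\|_H\le\gamma\qquad\text{for all }\alpha\in[0,T],\ p\in P.
$$

*Proof.* We claim that, uniformly for $Y$ in a bounded subset of $L^2(Q;\mathbb M)$ and for all $U,Z,c,r,p$ as above,
$$
\int_Q\big(|\nabla^rU+Y|_p-|\nabla^rU|_p-J_p(Z)\cdot Y\big)\,dx\to0\qquad\text{as }\varepsilon\to0. \tag{3.3}
$$
Let $A$ be the set where $|\nabla^rU/c-Z|>\sqrt\varepsilon$ or $|Y|>1/\sqrt\varepsilon$. Then $|A|\le\sqrt\varepsilon+\varepsilon\|Y\|^2$, and $A$ contributes at most $C|A|^{1/2}\|Y\|$. Outside $A$ the integrand equals
$$
\int_0^1\Big[J_p\Big(\frac{\nabla^rU+tY}{c}\Big)-J_p(Z)\Big]\cdot Y\,dt,
$$
and the first argument of $J_p$ is within $2\sqrt\varepsilon$ of $Z$. Uniform continuity of $J_p$ near $\mathcal Z$, for $p\in P$, proves (3.3).

Apply (3.3) to $Y=\nabla^r(u_0+w)-v$, with $w\in\mathcal B$ and $\|v\|\le B$. The terms in $w$ and $v$ separate, and we obtain
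$$
F(u_0+U+w)=\text{const}+\alpha\int_QJ_p(Z)\cdot\nabla^rw\,dx+o(1)
$$
uniformly on $\mathcal B$. The minimizer of $\|w\|_H^2+\alpha\int_QJ_p(Z)\cdot\nabla^rw$ is $-\alpha K_rJ_p(Z)\in\mathcal B$. Lemma 2.1 and (2.7) conclude the proof. ∎

Call a measurable field $Z$ *admissible at $r$* if it takes finitely many values, all regular and in $E_r$. Let $\mathcal C_r\subset C(P;L^2(Q))$ be the convex hull of the maps $p\mapsto K_rJ_p(Z)$ with $Z$ admissible at $r$. This set is symmetric.

For $w\in C(I\times P;L^2(Q))$ write $w_r=w_{r,\cdot}$. A field admissible at $\rho$ is admissible at all nearby orders, and $K_r$ is norm continuous. Hence a convex combination that witnesses $\operatorname{dist}(w_\rho,\mathcal C_\rho)<\varepsilon$ also witnesses this inequality at all nearby orders. We refer to this as *persistence*.

**Proposition 3.4.** *Let $w\in C(I\times P;L^2(Q))$ satisfy $\operatorname{dist}(w_r,\mathcal C_r)<\varepsilon$ for all $r\in I$. For every $u_0\in L^2(Q)$ and $T,\gamma>0$ there is $u_\eta\in C_c^\infty(Q)$ such that*
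$$
\|u_{\alpha,r,p}-u_0+\alpha w_{r,p}\|\le\alpha\varepsilon+\gamma\qquad\text{on }[0,T]\times I\times P.
$$

*Proof.* By density we may assume $u_0\in C_c^\infty(Q)$. Persistence and a partition of unity give fields $Z^1,\dots,Z^n$ and continuous functions $\chi_i\ge0$ on $I$ with sum one, such that $Z^i$ is admissible at $r$ whenever $\chi_i(r)>0$, and
$$
\Big\|\sum_i\chi_i(r)K_rJ_p(Z^i)-w_{r,p}\Big\|\le\varepsilon\qquad\text{on }I\times P. \tag{3.4}
$$

We realize this convex combination by thin stripes. Split $[0,1)$ into consecutive intervals $A_i(r)$ of lengths $\chi_i(r)$. For a large integer $\ell$, set $Z_r(x)=Z^i(x)$ when the fractional part $\{\ell x_1\}$ lies in $A_i(r)$. Then $Z_r\in E_r$, the map $r\mapsto Z_r$ is continuous in $L^2$, and all values lie in one finite set $\mathcal Z$ of regular tensors.

For each $g\in L^1(Q)$,
$$
\int_Qg\,\big(\mathbf 1_A(\{\ell x_1\})-|A|\big)\,dx\to0\qquad\text{as }\ell\to\infty,
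$$
uniformly over intervals $A\subset[0,1)$. This is clear for $g\in C(\bar Q)$, and follows in general by density. Consequently $J_p(Z_r)-\sum_i\chi_i(r)J_p(Z^i)$ is bounded and tends weakly to zero, uniformly in $(r,p)$. The set $\{\nabla^rGg:\ r\in I,\ \|g\|\le1\}$ is precompact. By (2.3), we can fix $\ell$ so that
$$
T\Big\|K_rJ_p(Z_r)-\sum_i\chi_i(r)K_rJ_p(Z^i)\Big\|\le\gamma/3\qquad\text{on }I\times P. \tag{3.5}
$$

Apply Proposition 3.2 to $Z_r$, with a tolerance so small that $\|U\|\le\gamma/3$ and Lemma 3.3 holds with $\gamma/3$. Set $u_\eta=\mathcal L(u_0+U)$. Lemma 3.3, (3.4) and (3.5) give the result. ∎

### 3.3. The case of a fixed exponent

*Proof of Theorem 1.2.* Let $P=\{p\}$. We first show that
$$
\overline{\mathcal C_r}=W_{r,p}. \tag{3.6}
$$
Clearly $\mathcal C_r\subset W_{r,p}$. Given $g\in L^2(Q)$, the field $Y=\nabla^rGg$ has values in $E_r$, so it is an $L^1$ limit of admissible fields $Z$. Since
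$$
J_p(Z)\cdot Y\ge|Y|_p-2|Y-Z|_p,
$$
formula (2.3) shows that the two convex sets have the same support function. This proves (3.6).

The inequalities (1.2) for $\mathcal E(\cdot,p)$ follow from Lemma 2.1 and from the choice $\alpha=0$.

Conversely, let $\phi$ and $y$ satisfy (1.2). The projection $y_r$ of $y$ onto $TW_{r,p}$ is continuous in $r$. The function $t\mapsto\|y-ty_r\|^2$ attains its minimum over $[0,1]$ at $t=1$, so it is strictly decreasing there unless $y_r=0$. Hence the segment $[0,y_r]$ contains exactly one point $Tw_r$ with $\|y-Tw_r\|=\phi(r)$. By uniqueness and compactness, $w_r$ is continuous in $r$. Moreover $w_r\in W_{r,p}$ and
$$
\min_{0\le\alpha\le T}\|y-\alpha w_r\|=\phi(r).
$$
Proposition 3.4 with $u_0=u_c+y$, together with (3.6), gives the required approximation.

Finally, (2.1) gives $\|\psi\|_{L^1}\le2N\,TV^r_{\ell^p}(\psi)$ for $\psi\in H$. Thus $\langle G1,g\rangle=\int_QGg\le2N\,TV^r_{\ell^p}(Gg)$, and $G1/(4N)\in W_{r,p}$ for every $r$. The choice $y=TG1/(4N)$ proves the last assertion. ∎

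### 3.4. The case of a varying exponent

**Theorem 3.5.** *Let $N\ge2$, $f\in C(I\times P;L^2(Q))$ and $\varepsilon>0$. There is $T_0>0$ such that, for all $T>0$, $0<\delta\le T/T_0$ and $u_0\in L^2(Q)$, some $u_\eta\in C_c^\infty(Q)$ gives*
$$
\Big\|u_{\alpha,r,p}-u_0-\delta\frac\alpha Tf_{r,p}\Big\|\le\delta\varepsilon\qquad\text{on }[0,T]\times I\times P.
$$

The proof needs one more ingredient.

**Lemma 3.6.** *If $N\ge2$ and $r\in I$, then $\bigcup_{\Lambda>0}\Lambda\mathcal C_r$ is dense in $C(P;L^2(Q))$.*

*Proof.* The union is a linear space, since $\mathcal C_r$ is convex and symmetric. Let $\mathcal I$ be the set of indices whose monomial is $\xi_1^r$. Let $n_1$ and $n_2$ be the cardinalities of $\mathcal I$ and of its complement. Both are positive, because $N\ge2$ and $r>0$.

For $t>0$ and measurable $\theta:Q\to\{\pm1\}$, the fields $Z^\pm=t\theta\mathbf 1_{\mathcal I}\pm\mathbf 1_{\mathcal I^c}$ are admissible at $r$. Averaging over the two signs shows that $\mathcal C_r$ contains
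$$
p\mapsto j_t(p)\,K_r(\theta\mathbf 1_{\mathcal I}),\qquad j_t(p):=t^{p-1}(n_1t^p+n_2)^{1/p-1}.
$$
It suffices to show that the $K_r(\theta\mathbf 1_{\mathcal I})$ have dense span in $L^2(Q)$, and that the $j_t$ have dense span in $C(P)$.

If $g$ is orthogonal to every $K_r(\theta\mathbf 1_{\mathcal I})$, then $(\nabla^rGg)_{1\dots1}=0$ by (2.3). By (2.1) we get $Gg=0$, and so $g=0$.

Suppose next that a nonzero signed measure $\mu$ on $P$ annihilates every $j_t$. For $t<\min\{1,n_2/n_1\}$, the binomial series gives
$$
t\,j_t(p)=\sum_{n\ge0}b_n(p)\,t^{(n+1)p},\qquad b_0(p)>0,\quad|b_n(p)|\le(n_1/n_2)^n.
$$
Let $\nu$ be the sum over $n$ of the images of $b_n\mu$ under $p\mapsto(n+1)p$. Then $\int t^q\,d\nu(q)=0$ for all small $t>0$, with absolute convergence. By uniqueness of the Laplace transform, $\nu=0$. But if $p_0=\min\operatorname{supp}\mu$, then on $[p_0,2p_0)$ we have $\nu=b_0\mu\ne0$. This is a contradiction. ∎

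*Proof of Theorem 3.5.* The sets $\{r\in I:\operatorname{dist}(f_r,\Lambda\mathcal C_r)<\varepsilon/2\}$ are open in $I$ by persistence. They increase with $\Lambda$, and they cover $I$ by Lemma 3.6. So one of them equals $I$, say for $\Lambda=T_0$.

Since $\delta T_0/T\le1$, the map $w=-\delta f/T$ satisfies $\operatorname{dist}(w_r,\mathcal C_r)<\delta\varepsilon/(2T)$ for all $r$. Apply Proposition 3.4 with $\gamma=\delta\varepsilon/2$. ∎

*Proof of Theorem 1.1.* Take $M>\max\phi$, orthonormal $e_1,e_2\in L^2(Q)$, and $\vartheta=\arcsin(\phi/M)$. Apply Theorem 3.5 to
$$
f=2M\cos\vartheta\,(\cos\vartheta\,e_1+\sin\vartheta\,e_2),\qquad u_0=u_c-\delta Me_1.
$$
The norm of $u_0+\delta(\alpha/T)f-u_c$ is smallest at $\alpha=T/2$, where it equals $\delta M\sin\vartheta=\delta\phi$. ∎

**Corollary 3.7.** *Let $N\ge2$, $T>0$, $P=\{p\}$ and $F=\alpha TV^r_{\ell^p}$. Let $I_1,\dots,I_n\subset I$ be disjoint nondegenerate closed intervals. There is a training pair in $C_c^\infty(Q)$ such that every $I_i$ contains a globally optimal order, and no order outside their union is optimal.*

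*Proof.* Take orthonormal $e_1,\dots,e_n\in C_c^\infty(Q)$. Take continuous $\chi_i:I\to[0,1]$ that vanish outside $I_i$ and have maximum one. Apply Theorem 3.5 with $f_r=\sum_i\chi_i(r)e_i$, $u_0=0$ and $\varepsilon=1/(5n^2)$. For $y$ in the standard simplex, let $u_c=\delta\sum_iy_ie_i$.

The function $\mathcal E(r,p)/\delta$ is within $\varepsilon$ of $\min_{0\le t\le1}\|tf_r-\sum_iy_ie_i\|$. This minimum equals $|y|$ outside $\bigcup_{y_i>0}I_i$. At some order it is at most $(|y|^2-n^{-2})^{1/2}\le|y|-1/(2n^2)$. Hence all optimal orders lie in $\bigcup_{y_i>0}I_i$.

Let $C_i$ be the set of $y$ for which $I_i$ contains an optimal order. By Lemma 2.1 these sets are closed, and each face of the simplex is covered by the $C_i$ corresponding to its vertices. The Knaster–Kuratowski–Mazurkiewicz lemma [11] states that such sets have a common point. ∎

## 4. Size of the noise, non-existence and insights

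### 4.1. The number of oscillations

Theorem 1.3 follows from the next two propositions. The first measures the length of a spherical curve by counting zeros, a device familiar from [9].

**Proposition 4.1.** *Let $b<k+1$, $P\subset(1,\infty)$ and $\varepsilon>0$. There is a constant $C$, independent of the data, with the following property. One can divide each of $[0,T]$ and $P$ into at most $C$ intervals, and $I$ into at most $C\log(2+\|u_\eta\|)$ intervals, so that on each resulting box the reconstructions $u_{\alpha,r,p}$ differ by at most $\varepsilon$ in $H$.*

*Proof.* Let $U=Gu_\eta$, so that $\|U\|_H\le\|u_\eta\|$, and let $X_r=\nabla^rU$. For $X\in\mathbb M$ write $\hat X=(X,1)/|(X,1)|$, a point of the unit sphere of $\mathbb M\times\mathbb R$. Define a measure on $I$ by
$$
d\mu=\Big(1+\int_Q|\partial_r\hat X_r|\,dx\Big)dr.
$$

*Step 1. We show that $\mu(I)\le C\log(2+\|u_\eta\|)$.* Let $4\tau=k+1-b$. Formula (1.1) defines $X_z$ for complex $z$ within distance $3\tau$ of $I$, with kernels bounded by $Cx^{\tau-1}$. Hence, for a.e. $x$, the map $z\mapsto X_z(x)$ is holomorphic there and bounded by
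$$
M(x)=C\sum_i\mathbb I_i^\tau|D^{k+1}U|(x),\qquad\|M\|\le C\|U\|_H.
$$
The same bound and Cauchy's estimate give, for every $w\in H$ and $r,r'\in I$,
$$
\|\nabla^rw-\nabla^{r'}w\|\le C|r-r'|\,\|w\|_H. \tag{4.1}
$$

Fix $\rho\in I$ and a unit vector $\omega\in\mathbb M\times\mathbb R$. By Jensen's formula, the number of zeros of $z\mapsto\omega\cdot(X_z(x),1)$ in $|z-\rho|\le\tau$ is at most
$$
\frac1{\log3}\log\frac{1+M(x)}{|\omega\cdot\hat X_\rho(x)|}.
$$
The mean of this quantity over $\omega$ is at most $C\log(2+M(x))$. By Crofton's formula, the length of a $C^1$ curve on the sphere is $\pi$ times the mean number of its intersections with the equators $\omega^\perp$. Covering $I$ by finitely many discs, we get
$$
\int_I|\partial_r\hat X_r(x)|\,dr\le C\log(2+M(x)).
$$
Integration over $Q$ and concavity of the logarithm complete Step 1.

*Step 2. We compare the Level 2 problems.* Let $\Phi_p(X,Y)=|X+Y|_p-|X|_p$. For large $|X|$ it equals $\int_0^1J_p(X+tY)\cdot Y\,dt$. Since $P\subset(1,\infty)$, it extends continuously, as a function of $(\hat X,Y,p)$, to $\hat X$ in the closed upper hemisphere. We use uniform continuity for bounded $Y$, and $|\Phi_p|\le C|Y|$ for large $Y$. For every $\gamma>0$ this gives
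$$
|\Phi_p(X,Y)-\Phi_{p'}(X',Y)|\le\gamma(1+|Y|^2)+C_\gamma\big(|\hat X-\hat X'|+|p-p'|\big). \tag{4.2}
$$

By Lemma 2.1, the function $u_{\alpha,r,p}-U$ minimizes $\|w\|_H^2+\Psi(w)$ over $\mathcal B$, where
$$
\Psi(w)=\inf_{\|v\|\le B}\Big\{\alpha\int_Q\Phi_p(X_r,\nabla^rw-v)\,dx+S(v)\Big\}.
$$
The function $\Phi_p$ is uniformly Lipschitz in $Y$. So (4.1), (4.2) and (2.7) yield, for $r\le r'$,
$$
\|u_{\alpha,r,p}-u_{\alpha',r',p'}\|_H^2\le C\gamma+C_\gamma\big(|\alpha-\alpha'|+|p-p'|+\mu([r,r'])\big).
$$
Choose $\gamma$ with $C\gamma\le\varepsilon^2/2$. Then cut the three intervals so that each term in the bracket is at most $\varepsilon^2/(6C_\gamma)$ on each piece. Step 1 bounds the number of pieces of $I$. ∎

The boxes are determined by $Gu_\eta$, which solves a linear problem. Solving Level 2 once in each box and keeping the best result gives parameters whose error is within $\varepsilon$ of the infimum. This count does not include the cost of computing $\mu$.

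**Proposition 4.2.** *Let $p\in[1,\infty)$, $T>0$ and $u_c\in L^2(Q)$. There are $\delta,C>0$ such that for every $n\ge1$ there are $u_\eta\in C_c^\infty(Q)$ with $\|u_\eta\|\le e^{Cn^2}$ and orders $r_1<\dots<r_n$ in $I$ satisfying*
$$
\mathcal E(r_j,p)\le\delta\ \text{ for even }j,\qquad\mathcal E(r_j,p)\ge3\delta\ \text{ for odd }j.
$$

*Proof.* By (3.6) there is a field $Z$, admissible at $a$, with $w:=K_aJ_p(Z)\ne0$. Set $4\delta=T\|w\|$, and choose $u_0\in C_c^\infty(Q)$ with $\|u_0-u_c-Tw\|\le\delta/4$. Take $\varepsilon$ from Lemma 3.3 for the values of $\pm Z$ and $\gamma=\delta/4$. Take $V^\lambda$ and $h$ from Lemma 3.1 for $a$, $Z$ and $\varepsilon/2$. Reduce $h$ so that $a+h\le b$ and $T\|K_rJ_p(Z)-w\|\le\delta/4$ on $[a,a+h]$.

With a constant $A$ to be chosen, put
$$
r_j=a+\frac{jh}n,\qquad L=An^2,\qquad\lambda_j=e^{Lr_j},\qquad U=\sum_{j=1}^n(-1)^je^{-Lr_j^2/2}V^{\lambda_j}.
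$$
Then $\|U\|\le Cne^{-Aa^2n^2/2}$. As in (3.2),
$$
d\big(e^{-Lr_j^2/2}\nabla^{r_j}U,(-1)^jZ\big)\le\frac\varepsilon2+C\sum_{i\ge1}e^{-Ah^2i^2/2}.
$$
For $A$ large, independently of $n$, we have $\|U\|\le\delta/4$, and Lemma 3.3 applies at every $r_j$ to $u_\eta=\mathcal L(u_0+U)$. Adding the four errors gives
$$
\big\|u_{\alpha,r_j,p}-u_c-\big(T-(-1)^j\alpha\big)w\big\|\le\delta\qquad\text{for }\alpha\in[0,T].
$$
This proves the bounds on $\mathcal E$. Finally, Lemma 3.1 gives $\|u_\eta\|\le C+Cne^{2mbL}$. ∎

### 4.2. A training pair without optimal parameters

In the full training ground of [13], the weights lie in $[0,T]$, the orders $r$ and $r_2$ in $[1,T]$, and the exponents in $[1,\infty]$. For all these parameters $\operatorname{RVL}$ is an infimal convolution of the form (2.5), with $S$ convex and nonnegative but possibly not coercive. The proof of (2.6) used only convexity and the Lipschitz bound on $F$. Since $|\cdot|_p\le|\cdot|_1$, every reconstruction $u$ of order $r$ satisfies
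$$
2\langle G_mu_\eta-u,\psi\rangle_H\le T\,TV^r_{\ell^1}(\psi)\qquad\text{for all }\psi\in H=H_0^m(Q), \tag{4.3}
$$
where $m=\lfloor r\rfloor+1$. We now display the dependence of $G$ and $\mathcal L$ on $m$.

*Proof of Theorem 1.4.* Take a nonzero $V\in C_c^\infty((1/2,1)^N)$, and let $u_\eta=\Lambda\mathcal L_2V$ with $\Lambda$ large. Write $R(u)=\int_Q|D^2u|_1\,dx$. Let $u_c$ minimize
$$
\|u-u_\eta\|^2+T\,R(u)+\kappa\|D^2u\|^2\qquad\text{over }H^2_0(Q).
$$
We apply Lemma 2.1 with $k=1$, $m=2$ and $I=[1,2]$. It shows that $u_c-\Lambda V$ is bounded in $H^2_0(Q)$, independently of $\Lambda$. It also shows that the reconstructions with $\alpha=T$, $p=1$ and $r_2=1$ converge to $u_c$ as $r\uparrow2$. So the infimum in Level 1 is zero. It remains to show that $u_c$ is not a reconstruction.

*Case 1: $r\ge2$.* Here $3\le m\le T+1$. By (4.3), every reconstruction is within a bounded $L^2$ distance of $\Lambda G_m\mathcal L_2V$, independently of $\Lambda$. If $G_m\mathcal L_2V=V$, then $\mathcal L_2V=\mathcal L_mV$, and the Fourier transform gives $V=0$. Hence $G_m\mathcal L_2V\ne V$, and for large $\Lambda$ no such reconstruction equals $u_c$.

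*Case 2: $1\le r<2$.* Comparing $u_c$ with its scalar multiples gives
$$
2\langle\Lambda V-u_c,u_c\rangle_H=T\,R(u_c).
$$
If $u_c$ were a reconstruction of order $r$, then (4.3) with $\psi=u_c$ would give
$$
R(u_c)\le TV^r_{\ell^1}(u_c). \tag{4.4}
$$
Let $t=2-r\in(0,1]$. By (2.1), $c_s\le1$ and concavity of $x\mapsto x^t$, every nonzero $u\in H_0^2(Q)$ satisfies
$$
TV^r_{\ell^1}(u)\le\frac{\theta(u)^t}{\Gamma(1+t)}R(u),\qquad
\theta(u):=\frac1{R(u)}\sum_{i,j}\int_Q(1-x_i)\,|\partial_i\partial_ju|\,dx.
$$
Log-convexity of $\Gamma$ gives $\Gamma(1+t)\ge e^{-\gamma_Et}$, where $\gamma_E$ is Euler's constant. The functional $\theta$ is continuous and $0$-homogeneous, and $\theta(V)\le1/2<e^{-\gamma_E}$. Since $u_c/\Lambda\to V$ in $H_0^2(Q)$, we have $\theta(u_c)<e^{-\gamma_E}$ for large $\Lambda$. Thus $TV^r_{\ell^1}(u_c)<R(u_c)$ for all $r\in[1,2)$, which contradicts (4.4). ∎

**Remark 4.3.** As $r\uparrow2$, the Level 2 problems converge to a problem on $H^2_0(Q)$, while the problem at $r=2$ is posed on $H^3_0(Q)$. This is where the $\Gamma$-convergence argument of [13] fails. For $TV^r_{\ell^p}$ with $r\in[k,k+1]$, keeping $m$ fixed restores existence, and Theorems 1.1 and 1.2 apply to that corrected scheme.

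**Remark 4.4.** All our results are worst-case statements and use $\kappa>0$. They do not describe the landscape under random noise. We do not know whether Theorem 1.1 holds for $\kappa=0$, nor the exact growth of $n_\varepsilon(M)$ between the two bounds of Theorem 1.3.
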